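# A NONFEASIBLE QUADRATIC APPROXIMATION RECURRENT NEURAL NETWORK FOR QUASICONVEX PROBLEMS WITH LINEAR EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many design criteria in communications and signal processing are quasiconvex, whereas the convergence theorem for the quadratic approximation network of Barbarosou and Maratos requires strong convexity. This paper extends that network by one neuron and a rank-one correction of the Hessian. We consider twice continuously differentiable quasiconvex objectives, under full rank linear equality constraints, with a nonempty bounded solution set. Every trajectory is proved to converge to a single point that satisfies the Lagrange conditions, and to have finite length if the two gains obey a fixed inequality. The limit is a global minimizer if the objective is pseudoconvex or its gradient at the limit is nonzero. In the latter case the optimality residual and the cost error decay with a prescribed exponent, even when the minimizers are degenerate and not unique. The original network is also shown to converge globally on every solvable problem of this kind for which it is defined everywhere. Four examples mark the scope of the results.

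## 1. INTRODUCTION

Signal-to-noise ratios, likelihoods and other criteria of engineering design often have convex level sets without being convex or concave. It is therefore useful to know whether dynamical solvers of Newton type keep their guarantees when only the level sets are convex.

We study the problem

\[
(P)\qquad \min\{f(x): A^Tx-b=0\}, \tag{1}
\]

with \(f:\mathbb R^n\to\mathbb R\), \(A\in\mathbb R^{n\times m}\), \(m<n\) and \(b\in\mathbb R^m\). Its solution set is denoted by \(S\) and its optimal value by \(f^*\). The function \(f\) is *quasiconvex* if its sublevel sets are convex. It is *pseudoconvex* if \(f(y)<f(x)\) implies \(\nabla f(x)^T(y-x)<0\). Differentiable convex functions are pseudoconvex, and pseudoconvex functions are quasiconvex.

**Assumption:** (a) \(f\) is quasiconvex and of class \(C^2\) on \(\mathbb R^n\). (b) \(\operatorname{rank}A=m\). (c) \(S\) is nonempty, and at least one of the following holds: \(S\) is bounded, \(f\) is convex, or \(\nabla f\) is globally Lipschitz.

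Optimization networks go back to Tank and Hopfield [1], and two families are relevant here. The first uses only gradients. It includes the nonfeasible projection network [2] and the networks [3]-[4], which converge globally on pseudoconvex problems. Exponential convergence is obtained in [3] under strong pseudoconvexity. Bounded gradient curves of quasiconvex functions are known to converge and to have finite length [5]-[7]. The speed of a gradient flow, however, depends on the curvature of \(f\), and need not be exponential at a degenerate minimizer.

The second family is of Newton type, and its exponent is set by the designer. Barbarosou and Maratos [8] proved global convergence of such a network for (P) when \(f\) is strongly convex. Related quadratic programming flows are studied in [9]. Convexity alone is not enough: Bolte and Pauwels [10] constructed a smooth convex coercive function with a nonconvergent Newton trajectory. Attouch and Svaiter [11] obtain convergence for convex and monotone problems by a slowly decaying regularization. In the nonconvex extension [12], the Newton term acts on a convex summand of the objective, and convergence of the whole trajectory rests on the Kurdyka–Łojasiewicz property.

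The network proposed here has the following properties under the Assumption.

- Every trajectory converges to a point that satisfies the Lagrange conditions. For pseudoconvex \(f\) this point solves (P) (Theorem 1).
- If \(\nabla f\) does not vanish at the limit, the limit solves (P), and the residuals and the cost error decay with a prescribed exponent (Theorem 2).
- If its gains satisfy \(\sigma<\rho/2\), every trajectory has finite length (Theorem 3).

None of these statements needs a unique minimizer, a nonsingular Hessian, a growth condition or a Łojasiewicz inequality. To our knowledge, they were not previously available for Newton-type dynamics on this class of problems. In addition, Theorem 4 replaces strong convexity by quasiconvexity for the unmodified network of [8], provided that (P) is solvable and that network is defined everywhere. It contains the theorem of [8].

Several ingredients are borrowed. The quadratic subproblem and its QR solution come from [8]. The regularization comes from [11], and the Lyapunov analysis is adapted from there; for a convex objective without constraints our network is an instance of that system. Rank-one augmented Hessians are classical in the study of pseudoconvexity [13], and the use of self-contracted curves follows [6]-[7]. The main new element is the feedback law (7.2), which ties the regularization to the rank-one term so that the errors caused by nonconvexity and infeasibility are integrable.

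Section 2 constructs the network and a Lyapunov function. Section 3 contains the four theorems, Section 4 the examples and Section 5 the conclusions.

## 2. DERIVATION OF THE PROPOSED NEURAL NETWORK

With the Lagrangian \(L(x,\lambda)=f(x)+\lambda^T(A^Tx-b)\), the Lagrange conditions for (P) are

\[
\nabla L(x,\lambda)=\nabla f(x)+A\lambda=0,\qquad A^Tx-b=0. \tag{2}
\]

We write \(p=\nabla f(x)\), \(H=\nabla^2f(x)\) and \(D_y(x)=\nabla f(x)^T(x-y)\). Quasiconvexity gives

\[
f(y)\le f(x)\ \Longrightarrow\ D_y(x)\ge0, \tag{3.1}
\]
\[
p^Td=0\ \Longrightarrow\ d^THd\ge0. \tag{3.2}
\]

The first implication holds because \(f\le f(x)\) on the segment from \(x\) to \(y\). The second holds because \(f\) has no strict local maximum along a line.

Given \(\rho>0\) and a positive definite matrix \(B\), let \(\dot x/\rho\) be the minimizer of \(p^Td+\frac12d^TBd\) subject to \(A^T(x+d)=b\). That is,

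\[
\begin{bmatrix}B&A\\A^T&0\end{bmatrix}
\begin{bmatrix}\dot x\\ \rho\lambda\end{bmatrix}
=-\rho\begin{bmatrix}p\\A^Tx-b\end{bmatrix}. \tag{4}
\]

The network of [8] takes \(B=H\), which may now be singular or indefinite. We introduce a scalar state \(\eta>0\) and set

\[
B=H+\kappa pp^T+\eta I,\qquad
\kappa=\kappa(x,\eta)=\min\Big\{k\ge0: H+kpp^T+\tfrac\eta2I\succeq0\Big\}. \tag{5}
\]

The coefficient \(\kappa\) is explicit. For \(p\ne0\), write \(H=\begin{bmatrix}h&c^T\\c&G\end{bmatrix}\) in an orthonormal basis whose first vector is \(p/\|p\|\). Then \(G\succeq0\) by (3.2), and a Schur complement gives

\[
\kappa\|p\|^2=\Big[c^T\big(G+\tfrac\eta2I\big)^{-1}c-h-\tfrac\eta2\Big]_+
\le\|H\|+\frac{2\|H\|^2}{\eta}, \tag{6}
\]

where \([r]_+=\max\{r,0\}\). For \(p=0\), (3.2) gives \(H\succeq0\), so \(\kappa\) vanishes near \((x,\eta)\). Thus \(\kappa\) is continuous on \(\mathbb R^n\times(0,\infty)\), and \(B\succeq\frac\eta2I\).

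Let \(A=Q_1R\) be a QR factorization, with \([Q_1\ Q_2]\) orthogonal, and fix gains \(0<\sigma<\rho\). The proposed network is

\[
\dot x=-\rho\big[M\nabla f(x)+N(A^Tx-b)\big], \tag{7.1}
\]
\[
\dot\eta=\big(-\sigma+\kappa\,|\nabla f(x)^T\dot x|\big)\eta, \tag{7.2}
\]

where

\[
M=Q_2(Q_2^TBQ_2)^{-1}Q_2^T,\qquad N=(I-MB)Q_1(R^T)^{-1},
\]

and \(\dot x\) in (7.2) stands for the right side of (7.1). This autonomous system has a continuous right side, so solutions exist from every \((x_o,\eta_o)\in\mathbb R^n\times(0,\infty)\). They are unique if \(H\) is locally Lipschitz. All results below hold for every maximal solution. For strongly convex \(f\) we have \(\kappa=0\), and setting \(\eta=0\) recovers the network of [8].

It is convenient to use the variables

\[
u=(R^T)^{-1}(A^Tx-b),\qquad v=Q_2^Tx,\qquad g=Q_2^Tp.
\]

The projection of \(x\) onto the feasible set is \(x-Q_1u\), and \(\|g\|=\min_\lambda\|\nabla L(x,\lambda)\|\). Hence (2) holds for some \(\lambda\) exactly when \(u=0\) and \(g=0\). Both (4) and (7.1) amount to

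\[
\dot u=Q_1^T\dot x=-\rho u,\qquad Q_2^T(B\dot x+\rho p)=0. \tag{8}
\]

Along a solution, put \(\dot f=p^T\dot x\), \(\delta=\rho-\sigma>0\), and

\[
w=\frac g\eta,\qquad \zeta=\frac{\|u\|}{\eta},\qquad
\beta=\delta+\kappa\big(|\dot f|+\dot f\big)\ge\delta .
\]

The next proposition supplies the Lyapunov function.

**Proposition:** Let parts (a) and (b) of the Assumption hold. For a feasible point \(y\), define

\[
V_y(x,\eta)=\frac{D_y(x)}{\eta}+\frac12\|x-y\|^2 .
\]

Along every solution of (7),

\[
\dot V_y=-\frac{\dot x^TB\dot x}{\rho\eta}-\beta\frac{D_y}{\eta}
\le-\frac{\|\dot x\|^2}{2\rho}-\beta\frac{D_y}{\eta}, \tag{9}
\]
\[
\dot g=-(\rho+\kappa\dot f)g-\eta\dot v,\qquad \dot w=-\beta w-\dot v, \tag{10}
\]
\[
\eta(t)\ge\eta_oe^{-\sigma t},\qquad \zeta(t)\le\zeta(0)e^{-\delta t},\qquad \int_0^t\beta\zeta\le2\zeta(0). \tag{11}
\]

**Proof:** By (8), the vector \(x-y+\dot x/\rho\) lies in \(\ker A^T\), and is therefore orthogonal to \(B\dot x+\rho p\). Thus

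\[
(x-y)^TB\dot x+\dot f=-\rho D_y-\dot x^TB\dot x/\rho .
\]

Since \(H\dot x=B\dot x-\kappa\dot f\,p-\eta\dot x\), we obtain

\[
\dot D_y=(x-y)^TH\dot x+\dot f
=-(\rho+\kappa\dot f)D_y-\dot x^TB\dot x/\rho-\eta(x-y)^T\dot x .
\]

By (7.2), \(\rho+\kappa\dot f+\dot\eta/\eta=\beta\), and (9) follows. Multiplying the expression for \(H\dot x\) by \(Q_2^T\) gives the first equation of (10), and the same identity for \(\beta\) gives the second. Finally, \(\dot\eta\ge-\sigma\eta\) and \(\dot\zeta=-(\delta+\kappa|\dot f|)\zeta\). In particular \(\beta\zeta\le-2\dot\zeta\), and (11) follows by integration. ∎

## 3. GLOBAL CONVERGENCE

Since \(S\) may contain more than one point, global convergence means here that \(x(t)\) has a limit for every initial state. The letter \(C\) denotes positive constants that may depend on the problem, the gains, the solution and the comparison point \(y\), but not on time. The spaces \(L^1\) and \(L^2\) refer to \([0,\infty)\).

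**Theorem 1:** Let the Assumption hold. Every maximal solution of (7) with \(\eta_o>0\) is bounded and defined for all \(t\ge0\), and \(x(t)\) converges to a point \(x^*\) that satisfies the Lagrange conditions. If \(f\) is pseudoconvex, or if \(\nabla f(x^*)\ne0\), then \(x^*\in S\).

**Proof:** *Step 1: a lower bound for \(D_y\).* Fix \(y\in S\). By (8), the solution stays in the set \(\Sigma=\{x:\|u\|\le\|u(0)\|\}\). We claim that

\[
D_y(x)\ge-C\|u\|\,(1+\|x-y\|)\qquad\text{for all }x\in\Sigma. \tag{12}
\]

The point \(x'=x-Q_1u\) is feasible, so \(D_y(x')\ge0\) by (3.1). Hence

\[
D_y(x)\ge\big(\nabla f(x)-\nabla f(x')\big)^T(x'-y)+\nabla f(x)^TQ_1u .
\]

As \(\|x'-y\|\le\|x-y\|\), this proves (12) when \(\nabla f\) is globally Lipschitz. For any \(f\) satisfying (a), it proves (12) on each bounded subset of \(\Sigma\).

If \(f\) is convex, then \(D_y(x)\ge\nabla f(y)^T(x-y)=\nabla f(y)^TQ_1u\), which gives (12).

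If \(S\) is bounded, consider the closed convex set \(\{x\in\Sigma:f(x)\le f^*\}\). Were it unbounded, it would contain a ray issuing from \(y\). The affine function \(u\) would be bounded, hence zero, on that ray, and the ray would lie in \(S\). So the set is bounded, and (12) holds on it. On the rest of \(\Sigma\) we have \(D_y\ge0\) by (3.1). The claim is proved.

*Step 2: boundedness.* Put \(r=\|x-y\|\). By (11) and (12), there is a constant \(C_1\) with

\[
V_y\ge\tfrac12r^2-C\zeta(0)(1+r)\ge1+r-C_1 .
\]

Then (9) and (12) give

\[
\dot V_y\le C\beta\zeta(1+r)\le C\beta\zeta\,(V_y+C_1).
\]

By (11) and Gronwall's inequality, \(V_y\) is bounded, and so is \(x\).

Let \(K\) bound \(\|H\|\) along the solution. Whenever \(\eta\ge2K\) we have \(\kappa=0\), and hence \(\dot\eta<0\). Therefore

\[
\eta_oe^{-\sigma t}\le\eta(t)\le\max\{\eta_o,2K\}.
\]

On bounded time intervals the state thus stays in a compact subset of \(\mathbb R^n\times(0,\infty)\). It follows that the solution exists for all \(t\ge0\).

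*Step 3: integrability.* Since \(x\) is bounded, (9) and (12) give

\[
\dot V_y\le-\|\dot x\|^2/(2\rho)+C\beta\zeta .
\]

The function \(V_y\) is bounded below and \(\beta\zeta\in L^1\). Hence \(\dot x\in L^2\), and \(V_y\) has a limit for every \(y\in S\). From (10) and \(\beta\ge\delta\),

\[
\frac{d}{dt}\|w\|^2\le-\delta\|w\|^2+\frac{\|\dot x\|^2}{\delta}.
\]

Consequently

\[
w\in L^2\quad\text{and}\quad w(t)\to0. \tag{13}
\]

Moreover \(\dot f=g^T\dot v-\rho\,p^TQ_1u\), so

\[
\frac{|\dot f|}{\eta}\le\|w\|\,\|\dot x\|+C\zeta\in L^1 . \tag{14}
\]

As \(\eta\) is bounded, \(f(x(t))\) has a limit \(f_\infty\). All cluster points of \(x(t)\) are feasible, so \(f_\infty\ge f^*\).

*Step 4: convergence.* For every feasible \(y\), (11) and (13) give

\[
\frac{D_y}{\eta}=w^TQ_2^T(x-y)+\frac{p^TQ_1u}{\eta}\to0 .
\]

Thus \(\|x(t)-y\|\) has a limit whenever \(V_y\) does.

If \(f_\infty=f^*\), take a cluster point as \(y\). It belongs to \(S\), so \(\|x(t)-y\|\) converges, and its limit is zero.

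If \(f_\infty>f^*\), let \(Y\) be the set of feasible \(y\) with \(f(y)<f_\infty\). It is nonempty and open relative to the feasible set. For \(y\in Y\), (3.1) gives \(D_y(x(t))\ge0\) for large \(t\). By (9), \(V_y\) is then nonincreasing and nonnegative, so it converges. Any two cluster points \(x'\) and \(x''\) are therefore equidistant from each \(y\in Y\), which means that \((x'-x'')^Ty\) is constant on \(Y\). Since \(x'-x''\in\ker A^T\), this forces \(x'=x''\).

In both cases \(x(t)\) has a limit \(x^*\). It satisfies (2), because \(u\to0\) and \(g=\eta w\to0\).

*Step 5: optimality.* By (2), \(D_y(x^*)=0\) for all feasible \(y\). For pseudoconvex \(f\) this gives \(x^*\in S\). In general we use the classical argument of [14]. Suppose that \(y\) is feasible and \(f(y)<f(x^*)\). Then \(f(y+\varepsilon\nabla f(x^*))<f(x^*)\) for small \(\varepsilon>0\). By (3.1), \(-\varepsilon\|\nabla f(x^*)\|^2\ge0\), so \(\nabla f(x^*)=0\). ∎

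**Remark:** The three alternatives in part (c) of the Assumption serve only to prove (12). Suppose that \(f\in C^2\) is pseudoconvex merely on the feasible set, and that \(S\ne\emptyset\). One may then run the network on the objective \(x\mapsto f(x-Q_1u)\). This function is pseudoconvex on \(\mathbb R^n\), has the same solution set, and satisfies \(D_y\ge0\) everywhere for \(y\in S\). With this change, every trajectory converges to a point of \(S\) without any of the three alternatives.

We turn to the speed of convergence.

**Theorem 2:** Let the Assumption hold, and let \(x^*\) be the limit of a solution of (7). Suppose that at least one of the following is true:

(i) \(\nabla f(x^*)\ne0\);

(ii) there is a constant \(k\ge0\) such that \(H+kpp^T\succeq0\) in a neighborhood of \(x^*\);

(iii) \(Q_2^TH(x^*)Q_2\) is nonsingular and \(H\) is Lipschitz near \(x^*\).

Then

\[
\|A^Tx(t)-b\|+\min_\lambda\|\nabla L(x(t),\lambda)\|+|f(x(t))-f(x^*)|=o(e^{-\sigma t}). \tag{15}
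\]

If, in addition, \(Q_2^TH(x^*)Q_2\) is nonsingular, then \(\|x(t)-x^*\|=O(e^{-\rho t})\).

For pseudoconvex \(f\), condition (i) holds whenever the constraints raise the optimal value, that is, whenever \(\inf_{\mathbb R^n}f<f^*\). Condition (ii) holds for every convex \(f\).

**Proof:** Put \(F(x)=(u,g)\), so that \(F(x^*)=0\). In the basis \([Q_1\ Q_2]\), the Jacobian of \(F\) is block triangular with diagonal blocks \(I\) and \(Q_2^THQ_2\). If the second block is nonsingular at \(x^*\), the inverse function theorem gives, for large \(t\),

\[
\|x-x^*\|\le C\|F\|,\qquad \|\dot x\|\le C\|\dot F\|. \tag{16}
\]

We first show that \(\kappa\eta\) is bounded for large \(t\). In case (i) this follows from (6), since \(\|p\|\) stays away from zero and \(\eta\) is bounded. In case (ii), \(\kappa\le k\) for large \(t\). In case (iii) we may assume that \(\nabla f(x^*)=0\), so \(H(x^*)\succeq0\) by (3.2). By (16), (11) and (13),

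\[
\|H(x)-H(x^*)\|\le C\|F\|\le C\eta\,(\zeta+\|w\|)=o(\eta).
\]

Hence \(\kappa=0\) for large \(t\).

In every case, (14) now gives

\[
\kappa|\dot f|=(\kappa\eta)\,\frac{|\dot f|}{\eta}\in L^1 .
\]

By (7.2), \(\eta=O(e^{-\sigma t})\). Thus \(\|g\|=\eta\|w\|=o(e^{-\sigma t})\), and

\[
|f(x(t))-f(x^*)|\le\Big(\sup_{\tau\ge t}\eta(\tau)\Big)\int_t^\infty\frac{|\dot f|}{\eta}=o(e^{-\sigma t}).
\]

Together with \(u(t)=e^{-\rho t}u(0)\), this proves (15).

For the last assertion, set \(E=\dot F+\rho F\). By (8), (10) and (16),

\[
\|E\|\le\kappa|\dot f|\,\|F\|+C\eta\,(\rho\|F\|+\|E\|).
\]

Since \(\eta\to0\), we get \(\|E\|\le C(\kappa|\dot f|+\eta)\|F\|\) for large \(t\). The coefficient on the right is integrable. Gronwall's inequality shows that \(e^{\rho t}F\) is bounded, and (16) finishes the proof. ∎

The next result rules out trajectories that converge after travelling an infinite distance. A curve \(\gamma\) in a normed space is *self-contracted* if, for each \(t'\), the distance from \(\gamma(t)\) to \(\gamma(t')\) is nonincreasing in \(t\) for \(t\le t'\). We use the following theorem of Stepanov and Teplitskaya [15]: *a bounded self-contracted curve in a finite-dimensional space with an arbitrary norm has finite length.*

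**Theorem 3:** Let the Assumption hold, and let \(\sigma<\rho/2\). Then every solution of (7) satisfies \(\int_0^\infty\|\dot x\|\,dt<\infty\).

**Proof:** By (6) and the boundedness of \(x\) and \(\eta\), we have \(\|B\|\le C/\eta\). Put \(z=Q_2\dot v=\dot x+\rho Q_1u\). Then (8) gives

\[
z^TBz+\rho g^T\dot v=\rho z^TBQ_1u\le\tfrac12z^TBz+C\|u\|^2/\eta .
\]

Using \(B\succeq\frac\eta2I\) and dividing by \(\eta\), we obtain

\[
\tfrac14\|\dot v\|^2+\rho\,w^T\dot v\le C\zeta^2 .
\]

Since \(\eta\zeta^2=\zeta\|u\|\) and \(\zeta\) is bounded, this inequality has two consequences:

\[
\|\dot v\|\le C(\|w\|+\zeta),\qquad
\dot f=\eta\,w^T\dot v-\rho\,p^TQ_1u\le C\|u\|. \tag{17}
\]

As \(\zeta\) and \(\dot u\) are integrable, it suffices to show that \(w\in L^1\).

Let \(t'\ge t\) and \(d=x(t')-x(t)\). By (17), \(f(x(t'))\le f(x(t))+Ce^{-\rho t}\). Quasiconvexity extends this bound to the segment between the two points. Taylor's formula then gives

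\[
\tau\,p(t)^Td\le Ce^{-\rho t}+C\tau^2,\qquad 0\le\tau\le1 .
\]

The choice \(\tau=e^{-\rho t/2}\) yields \(p(t)^Td\le Ce^{-\rho t/2}\). Also \(\|Q_1^Td\|\le\|u(t)\|\). Hence there is a constant \(C_2>0\) such that

\[
w(t)^T\big(v(t')-v(t)\big)\le\xi(t)^2\quad\text{for all }t'\ge t,
\qquad \xi(t)=C_2\,e^{-\rho t/4}\eta(t)^{-1/2}. \tag{18}
\]

By (7.2), \(\dot\xi=-\frac12\big(\frac\rho2-\sigma+\kappa|\dot f|\big)\xi\). Because \(\sigma<\rho/2\), it follows that \(\beta\xi\le-C\dot\xi\). The increasing function \(\theta(t)=\int_0^t\beta\xi\) is therefore bounded.

Now consider the bounded curve \(a=v+w\). By (10), \(\dot a=-\beta w=\beta(v-a)\), and so

\[
a(t')-a(t)=\int_t^{t'}\beta(s)\,e^{-\int_s^{t'}\beta}\,\big(v(s)-a(t)\big)\,ds. \tag{19}
\]

If \(\|w(t)\|\ge\xi(t)\), then (18) gives, for all \(s\ge t\),

\[
w(t)^T\big(v(s)-a(t)\big)\le\xi(t)^2-\|w(t)\|^2\le0 .
\]

By (19), this implies \(\dot a(t)^T(a(t)-a(t'))\le0\). If instead \(\|w(t)\|<\xi(t)\), then \(\|\dot a(t)\|\le\dot\theta(t)\). In both cases,

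\[
\frac{d}{dt}\|a(t)-a(t')\|\le\dot\theta(t)\qquad\text{for almost every }t<t'.
\]

Thus \(\|a(t)-a(t')\|+|\theta(t)-\theta(t')|\) is nonincreasing on \([0,t']\). In other words, the bounded curve \((a,\theta)\) is self-contracted in \(\mathbb R^{n-m}\times\mathbb R\) with the norm \(\|a\|+|\theta|\). By [15] it has finite length. Hence \(\delta\int_0^\infty\|w\|\le\int_0^\infty\|\dot a\|<\infty\). ∎

Finally, we consider the unmodified network of [8], which is (7.1) with \(B=H\). It is defined exactly at the points where \(Q_2^THQ_2\) is nonsingular.

**Theorem 4:** Let parts (a) and (b) of the Assumption hold, let \(S\ne\emptyset\), and let \(Q_2^TH(x)Q_2\) be nonsingular for all \(x\). Then \(S\) is a single point \(x^*\). From every initial point, (7.1) with \(B=H\) has a unique solution. This solution is bounded, exists for all \(t\ge0\), and satisfies \(\|x(t)-x^*\|=O(e^{-\rho t})\).

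**Proof:** Take \(x^*\in S\). The matrix \(Q_2^THQ_2\) is positive semidefinite at \(x^*\) and never singular, so by continuity it is positive definite everywhere. Hence

\[
\varphi(u,z)=f(x^*+Q_1u+Q_2z)
\]

is strictly convex in \(z\). It follows that \(S=\{x^*\}\) and that \(F=(u,g)\) is an injective local diffeomorphism. The right side of the network is continuous, so solutions exist. By (8) they satisfy

\[
F(x(t))=e^{-\rho t}(u_o,g_o),\qquad (u_o,g_o)=F(x_o), \tag{20}
\]

which proves uniqueness.

For \(d\ne0\), let \(\ell(u,d)=\lim_{\tau\to\infty}\varphi(u,z+\tau d)/\tau\). This limit exists in \((-\infty,\infty]\) and does not depend on \(z\) [16, Theorem 8.5]. Strict convexity gives \(\ell(u,d)>\nabla_z\varphi(u,z)^Td\) for every \(z\). In particular,

\[
\ell(0,d)>0,\qquad \ell(u_o,d)>g_o^Td. \tag{21}
\]

We show that \(\ell\) does not depend on \(u\) either. Given \(u\), \(u'\) and \(0<\alpha<1\), define \(u''\) by \(u'=\alpha u+(1-\alpha)u''\). By quasiconvexity,

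\[
\varphi(u',\alpha\tau d)\le\max\{\varphi(u,\tau d),\varphi(u'',0)\}.
\]

Divide by \(\tau\), let \(\tau\to\infty\), and then let \(\alpha\to1\). This gives \(\ell(u',d)\le\max\{\ell(u,d),0\}\). The choice \(u'=0\) shows that \(\ell(u,d)>0\) for every \(u\). Interchanging \(u\) and \(u'\) then gives \(\ell(u,d)=\ell(u',d)\). By (21), the common value satisfies

\[
\ell(d)>s\,g_o^Td\qquad\text{for all }s\in[0,1]. \tag{22}
\]

Suppose that the solution is unbounded. Since \(u\) is bounded, there are times \(t_j\) at which \(z_j=Q_2^T(x(t_j)-x^*)\) satisfies

\[
\|z_j\|\to\infty,\qquad z_j/\|z_j\|\to d,\qquad s_j=e^{-\rho t_j}\to s\in[0,1].
\]

By (20), \(z_j\) minimizes the convex function \(z\mapsto\varphi(s_ju_o,z)-s_jg_o^Tz\). For fixed \(\tau>0\) and large \(j\), its value at \(\tau z_j/\|z_j\|\) is therefore at most its value at \(0\). In the limit,

\[
\varphi(su_o,\tau d)-\tau s\,g_o^Td\le\varphi(su_o,0)\qquad\text{for all }\tau>0,
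\]

which contradicts (22).

The solution is thus bounded and exists for all \(t\ge0\). By (20), its only cluster point is \(x^*\). The rate follows from (20) and the local invertibility of \(F\). ∎

A strongly convex \(C^2\) objective with a full rank matrix \(A\) meets all the hypotheses of Theorem 4, so the theorem of [8] is a special case.

## 4. ILLUSTRATIVE EXAMPLES

The examples have \(n=2\) and \(m=1\), and are treated analytically. The first two lie outside the theory of [8] and [11]. The last two show the role of the hypotheses of Theorems 2 and 4.

**Example 1:** Let \(f(x)=-e^{-\|x\|^2}\), with any \(A\ne0\) and any \(b\). This is the Gaussian problem simulated in [8], written with the sign that makes it pseudoconvex. Here

\[
g=2ve^{-\|x\|^2},\qquad Q_2^THQ_2=2(1-2v^2)e^{-\|x\|^2}.
\]

The network of [8] is undefined where \(v^2=1/2\). From a feasible point with \(v^2>1/2\) it obeys \(\dot v=\rho v/(2v^2-1)\), so \(|v|\to\infty\). That network is therefore not globally convergent on this problem.

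The unique minimizer has \(v=0\) and satisfies condition (iii) of Theorem 2. Hence network (7) gives \(\|x(t)-x^*\|=O(e^{-\rho t})\) from every initial state.

**Example 2:** The function \(\psi(z)=z+[1-z]_+^3+[z-2]_+^3\) is positive, convex and \(C^2\). Define \(f(x)\) as the unique root \(c\) of

\[
x_1=c-e^{-c}\psi(x_2),
\]

and impose \(x_1+x_2=0\). The right side has derivative at least \(1\) in \(c\), so \(f\) is \(C^2\) and \(\partial f/\partial x_1>0\). The sublevel sets \(\{x:x_1+e^{-c}\psi(x_2)\le c\}\) are convex. We find

\[
f^*=0,\qquad S=\{(-z,z):1\le z\le2\},
\]

and \(Q_2^THQ_2=0\) on \(S\).

Along \(S\), the derivative \(\partial f/\partial x_1=1/(1+x_2)\) is not constant. A differentiable convex function has constant gradient on any segment on which it is constant. So no transform \(\chi\circ f\) with \(\chi'>0\) is convex near any point of \(S\). Nevertheless, by Theorems 1 and 2(i), every trajectory of (7) converges to a minimizer and satisfies (15).

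**Example 3:** Let

\[
f(x)=\phi(x_2),\qquad \phi(z)=\int_0^z s^5\big(2+\sin(1/s)\big)\,ds,
\]

and impose \(x_1=0\). This objective is pseudoconvex and \(C^3\), and \(S=\{0\}\). The matrix \(B\) is diagonal, with \(B_{22}=\max\{\phi''+\eta,\eta/2\}\). Starting from \(x_2(0)=1\), we have

\[
\dot x_2=-\rho\,\phi'/B_{22},\qquad \frac{d}{dt}\ln\phi'(x_2)=-\rho\,\phi''/B_{22}\ge-\rho .
\]

Thus \(x_2\) decreases and stays positive. While \(1/x_2\) moves from \(2\pi j+\pi/2\) to \(2\pi j+3\pi/2\), the value of \(\phi'\) falls by a factor of at least \(3\). This takes time at least \((\ln3)/\rho\) for each integer \(j\ge0\). Hence \(1/x_2(t)\le C(1+t)\), and

\[
f(x(t))-f^*\ge x_2(t)^6/6\ge C^{-1}(1+t)^{-6}.
\]

The conditions of Theorem 2 therefore cannot all be omitted.

**Example 4:** Impose \(x_1=0\). The objective \(f(x)=\ln(x_1^2+\cosh x_2)\) is quasiconvex but not convex, and

\[
\frac{\partial^2f}{\partial x_2^2}=\frac{x_1^2\cosh x_2+1}{(x_1^2+\cosh x_2)^2}>0 .
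\]

By Theorem 4, the unmodified network converges to the origin from every initial point.

In contrast, \(f(x)=e^{x_1}\sqrt{1+x_2^2}\) meets every hypothesis of Theorem 4 except quasiconvexity. For \(x_o=(4,1)\) and \(s=e^{-\rho t}\), equation (20) becomes

\[
\frac{x_2}{\sqrt{1+x_2^2}}=\frac{s\,e^{4(1-s)}}{\sqrt2}.
\]

The right side exceeds \(1\) at \(s=1/2\), so the solution escapes to infinity before time \((\ln2)/\rho\). Quasiconvexity thus cannot be dropped from Theorem 4.

## 5. CONCLUSIONS

One additional neuron and a rank-one correction extend the quadratic approximation network from strongly convex to \(C^2\) quasiconvex objectives. Under the Assumption, every trajectory converges to a point satisfying the Lagrange conditions, with finite length when \(\sigma<\rho/2\). The limit is optimal for pseudoconvex objectives. Whenever the gradient at the limit is nonzero, the limit is optimal and the residuals decay with a prescribed exponent, however degenerate the minimizer may be. The unmodified network converges globally on solvable quasiconvex problems as long as it is defined everywhere. We have not determined whether Theorem 3 holds for \(\rho/2\le\sigma<\rho\), or whether solvability alone suffices in Theorem 1 without the change of objective described in the Remark.
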